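\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tor}[1]{|#1|_{\mathbb T}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}

\title{A sharp speed limit for second order penalty dynamics\\
on generic polytopes of codimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study the system
$\ddot x+\gamma\dot x+\nabla\phi(x)+e^{kt}\nabla\psi(x)=0$ in $\R^n$, where $\gamma,k>0$ and $\phi$ is convex with
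Lipschitz continuous gradient. The function $\psi$ is the usual quadratic penalty of a bounded, strictly feasible system
of $m$ linear equations $Ax=b$ and finitely many linear inequalities with distinct boundary hyperplanes. For $3\le m<n$
and almost every $(A,b)$ we prove that, whatever the objective $\phi$, all trajectories converge if and only if
$k\le2\gamma$. If, in addition, the inequalities affect the optimal value and $k>2\gamma+6\gamma(n-m)(m+1)/(m-2)$, then
almost every trajectory fails to converge. A growth condition on the penalty parameter is therefore needed even for
typical linear programs of this kind and typical initial data. For the same piecewise quadratic functions $\psi$, all
solutions of the Nesterov equation with damping $\alpha/t$, $\alpha>1$, and arbitrary initial velocity converge if and
only if $\alpha\ge2$.\vspace{1ex}

\noindent\textbf{Key Words.} inertial dynamics, quadratic penalty, linear constraints, billiards,
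Diophantine frequencies\vspace{1ex}

\noindent\textbf{AMS subject classification.} 34D05, 37C83, 37N40, 90C05, 90C25

\section{Introduction}\label{sec1}

We are concerned with the linearly constrained problem
\begin{equation}\label{opt}
\min_{x\in C}\phi(x),\qquad C=\{x\in\R^n: Ax=b,\ g_i(x)\le0 \text{ for } i=1,\dots,\ell\},
\end{equation}
where $\phi$ is smooth and convex, $A\in\R^{m\times n}$ and $g_i(x)=\langle r_i,x\rangle-h_i$. The feasible set is the
set of minimizers of the quadratic penalty function
\begin{equation}\label{psi}
\psi(x)=\frac12\|Ax-b\|^2+\frac12\sum_{i=1}^\ell g_i(x)_+^2,
\end{equation}
so that one may try to solve \eqref{opt} by following the trajectories of
\begin{equation}\label{sys-intro}
\ddot x(t)+\gamma\dot x(t)+\nabla\phi(x(t))+\beta(t)\nabla\psi(x(t))=0,
\end{equation}
with $\gamma>0$ and a penalty parameter $\beta(t)\to+\infty$.

The first order version of \eqref{sys-intro} is due to Attouch and Czarnecki \cite{AC10}, who also raised the question
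of its inertial counterpart \cite{AC17}. Bo\c t and Csetnek \cite{BC} answered it for smooth convex functions on a
Hilbert space. They proved weak convergence to a minimizer of $\phi$ over $\argmin\psi$, assuming that $\phi$ is bounded
from below, that the conjugate of $\psi$ satisfies the integrability condition of \cite{AC10}, and that
\begin{equation}\label{growth}
0\le\dot\beta\le k\beta\quad\text{for some }k<\gamma .
\end{equation}
Since the growth of $\beta$ governs how fast feasibility is reached, one would like to know whether a restriction such
as \eqref{growth} is really present on the problems to which the method is applied, and what its true form is. The
question arises on the exponential scale, and we take $\beta(t)=e^{kt}$ throughout.

For this choice, an exponential change of time turns \eqref{sys-intro}, up to positive factors in front of the
gradients, into
\begin{equation}\label{avd}
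w''(s)+\frac\alpha s\,w'(s)+\nabla\psi(w(s))+\frac1{s^2}\nabla\phi(w(s))=0,\qquad \alpha=1+\frac{2\gamma}k .
\end{equation}
This is a critical case of the bilevel dynamics studied in \cite{BCCH}. For $\phi=0$ it is the Nesterov equation of Su,
Boyd and Cand\`es \cite{SBC}, and \eqref{growth} reads $\alpha>3$. Convergence of the Nesterov equation for $\alpha=3$
was proved by Jang and Ryu \cite{JR}; see also \cite{BFN}. The closest negative results are due to Morteza and also
concern $\phi=0$. In \cite{M1} he gave explicit convex functions, smooth when $\alpha\le2$, for which a trajectory
escapes along a ray of minimizers. In \cite{M2} he constructed, for each $\alpha<3$, a smooth convex function with a
bounded nonconvergent trajectory. These examples settle the worst case, but they are designed for the purpose: the
function in \cite{M2} results from infinitely many perturbations adapted to one trajectory. They do not decide what
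happens for an ordinary penalty function, for a prescribed objective, or for most initial data.

We answer these questions for the penalty \eqref{psi}. Suppose that $C$ is bounded and strictly feasible, that
$3\le m<n$, and that the constraints satisfy an explicit genericity condition $(G)$. For any fixed inequalities with
distinct boundary hyperplanes, for instance $x\ge0$, this condition holds for almost every $(A,b)$. For every convex
$\phi$ with Lipschitz continuous gradient we prove the following.
\begin{itemize}
\item If $k\le2\gamma$, every trajectory converges to a solution of \eqref{opt} (Theorem \ref{th-conv}).
\item If $k>2\gamma$, some bounded trajectory does not converge (Theorem \ref{th-sharp}). This includes strongly
convex objectives, linear objectives and $\phi=0$.
\item If the inequalities affect the optimal value and $k>2\gamma+6\gamma(n-m)(m+1)/(m-2)$, almost every trajectory
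fails to converge (Theorem \ref{th-ae}).
\end{itemize}
Thus $2\gamma$ is the threshold of each of these problems, and not only of the worst one. The first statement is a short
adaptation of known arguments; the contribution of the paper lies in the other two. We do not determine the behavior of
almost all trajectories between the two values of $k$ above.

The failure comes from an interaction between the two kinds of constraints. The equations create fast oscillations
across the affine space $\{Ax=b\}$, as in the classical theory of strong constraining forces \cite{RU}. Their amplitude
tends to zero, but for $k>2\gamma$ their speed can tend to infinity. Seen from within the affine space, every facet of
$C$ then vibrates, and can return to the trajectory the energy that it loses through friction. This is the mechanism of
Fermi acceleration \cite{F} and of the ball on a vibrating table \cite{H}. In our situation the facets are soft, which
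tends to average the vibration out. With three or more independent frequencies, however, its highest peaks are so
isolated that a single one can produce an entire rebound.

\section{Preliminaries}\label{sec2}

Let $\gamma,k>0$ and $\beta(t)=e^{kt}$. We consider
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\ddot x(t)+\gamma\dot x(t)+\nabla\phi(x(t))+\beta(t)\nabla\psi(x(t))=0,\\
x(0)=x_0,\quad \dot x(0)=v_0,
\end{array}\right.
\end{equation}
under the following hypotheses:
\begin{itemize}
\item[$(H_\phi)$] $\phi:\R^n\to\R$ is convex and differentiable, and $\nabla\phi$ is Lipschitz continuous;
\item[$(H_\psi)$] $\psi$ is given by \eqref{psi}, $A$ has rank $m<n$, and $C$ is bounded and contains a point at which
all $g_i$ are negative.
\end{itemize}
We denote by $S$ the solution set and by $\phi_*$ the optimal value of \eqref{opt}. Both gradients are globally
Lipschitz continuous, so Cauchy data at any time determine a unique $C^2$ solution on $\R$. The vector field in the
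variables $(x,\dot x)$ has divergence $-n\gamma$. By Liouville's formula, which extends to Lipschitz fields by
mollification,
\begin{equation}\label{liouville}
(x_0,v_0)\mapsto(x(t),\dot x(t))\ \text{ multiplies Lebesgue measure by }e^{-n\gamma t}.
\end{equation}

Let $U=\ker A$ and let $\Pi$ be the orthogonal projection onto $U$. Choose an orthonormal basis $e_1,\dots,e_m$ of
$U^\perp$ with $A^TAe_j=\omega_j^2e_j$ and $\omega_j>0$. Put
$$\omega=(\omega_1,\dots,\omega_m),\qquad a_i=\Pi r_i,\qquad r_{ij}=\langle r_i,e_j\rangle ,$$
and write $\tor\vartheta$ for the distance from $\vartheta\in\R^m$ to $2\pi\Z^m$. We say that $(G)$ holds if $m\ge3$ and
\begin{itemize}
\item[$(G_1)$] for every $\varepsilon>0$ there is $c>0$ such that
$$|\langle z,\omega\rangle|\ge c\|z\|^{-(m-1)-\varepsilon}\ \ (z\in\Z^m\setminus\{0\}),\qquad
\tor{s\omega}\ge c|s|^{-\frac1{m-1}-\varepsilon}\ \ (s\in\R,\ |s|\ge1);$$
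\item[$(G_2)$] $r_{ij}\ne0$ and $\langle a_i,a_l\rangle\ne0$ for all $i,l\in\{1,\dots,\ell\}$ and $j\in\{1,\dots,m\}$;
\item[$(G_3)$] the sets $\{x:Ax=b,\ g_i(x)=0\}$ are pairwise different.
\end{itemize}

\begin{lemma}\label{l-gen}
Let $3\le m<n$ and let $g_1,\dots,g_\ell$ be nonconstant affine functions with pairwise different zero sets. Then $(G)$
holds for almost every $(A,b)\in\R^{m\times n}\times\R^m$.
\end{lemma}

\begin{proof}
Let $\omega$ range over a compact subset of $(0,+\infty)^m$. The set where
$|\langle z,\omega\rangle|<\|z\|^{-(m-1)-\varepsilon}$ has measure $O(\|z\|^{-m-\varepsilon})$. So has the set where the
line $\R\omega$ passes within $\|z\|^{-1/(m-1)-\varepsilon}$ of $2\pi z$. These bounds are summable over
$z\in\Z^m\setminus\{0\}$, and almost every $\omega$ has rationally independent entries. The Borel--Cantelli lemma gives
$(G_1)$ for almost every $\omega$.

Give $A$ the standard Gaussian law. Its singular values have a density, so $(G_1)$ holds almost surely. The lines
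$\R e_j$ and the subspace $U$ are uniformly distributed, so $r_{ij}\ne0$ almost surely. The function
$\Pi\mapsto\langle\Pi r_i,r_l\rangle$ is analytic on the Grassmannian. It is not identically zero, since the orthogonal
projections of rank $n-m$ span the symmetric matrices. This proves $(G_2)$.

Finally, fix such an $A$. If two of the sets in $(G_3)$ coincide, then $a_i=\varrho a_l$ for some $\varrho\neq0$, and
$g_i-\varrho g_l$ vanishes on $\{Ax=b\}$. This function is a nonzero affine function of $Ax$, so $b$ lies in a null set.
\end{proof}

The next result is a standard bound on the time needed by a linear flow to fill the torus; see \cite{BGW} for a sharper
one.

\begin{lemma}\label{l-fill}
Assume $(G_1)$ and let $\varepsilon>0$. For all sufficiently small $\eta>0$ and all $\vartheta\in\R^m$ there is $s$ with
$|s|\le\eta^{-(m-1)-\varepsilon}$ and $\tor{\vartheta+s\omega}\le\eta$.
\end{lemma}

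\begin{proof}
Let $\chi$ and $\chi_1$ be smooth probability densities supported in the unit balls of $\R^m$ and $\R$. By Poisson's
formula, $f(\vartheta)=\sum_{z\in\Z^m}\widehat\chi(\eta z)e^{\ii\langle z,\vartheta\rangle}$ vanishes when
$\tor\vartheta>\eta$. With $L=\eta^{-(m-1)-\varepsilon}$ we have
$$\Big|\int\chi_1(s)f(\vartheta+sL\omega)\,ds-1\Big|\le
\sum_{z\ne0}|\widehat\chi(\eta z)|\,|\widehat\chi_1(L\langle z,\omega\rangle)|.$$
For a small $\varepsilon'>0$, $(G_1)$ gives $L|\langle z,\omega\rangle|\ge c\eta^{-\varepsilon/2}$ whenever
$0<\|z\|\le\eta^{-1-\varepsilon'}$. The sum of these terms tends to zero with $\eta$ by the rapid decay of
$\widehat\chi_1$, and the sum of the others by that of $\widehat\chi$. Hence the integral is not zero.
\end{proof}

From now on the origin is placed at a strictly feasible point, so that $b=0$, $h_i>0$ and $C\subseteq U$. The letters
$K$ and $c$ denote positive constants which may change from line to line, and $f\asymp g$ means $cg\le f\le Kg$. We will
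use the inequality
\begin{equation}\label{euler}
\langle\nabla\psi(x),x-z\rangle=\|Ax\|^2+\sum_i g_i(x)_+\big(g_i(x)-g_i(z)\big)\ge2\psi(x)\qquad(z\in C).
\end{equation}

For $k>2\gamma$ we separate the fast oscillations from the motion along $U$. Put
$$\mu=\frac k4+\frac\gamma2,\qquad\kappa=\frac k4-\frac\gamma2,\qquad
\rho(t)=e^{-\mu t},\qquad\xi(t)=e^{-\kappa t},\qquad\sigma(t)=\frac2ke^{kt/2}.$$
Then $\dot\sigma=\sqrt\beta=1/(\rho\xi)$, and $\rho\le\xi\to0$. The oscillations will have amplitude of order $\rho$ and
speed of order $1/\xi$. Given a solution, set $u=\Pi x$, $y_j=\langle x,e_j\rangle$, $\lambda_i=\beta\,g_i(x)_+$ and
\begin{equation}\label{zeta}
\zeta_j=\frac{y_j}\rho-\ii\,\frac\xi{\omega_j}(\dot y_j+\mu y_j),\qquad Z_j=e^{-\ii\omega_j\sigma}\zeta_j .
\end{equation}
Thus $x=u+\rho\sum_j\re(Z_je^{\ii\omega_j\sigma})e_j$. Differentiating and using $\mu-\kappa=\gamma$, we find that the
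equation in \eqref{sys} is equivalent to
\begin{equation}\label{uZ}
\begin{aligned}
\ddot u+\gamma\dot u+\Pi\nabla\phi(x)&=-\sum_i\lambda_ia_i,\\
\dot Z_j&=\frac{\ii\,\xi}{\omega_j}e^{-\ii\omega_j\sigma}
\Big(\langle\nabla\phi(x)+\kappa\mu x,e_j\rangle+\sum_i\lambda_ir_{ij}\Big).
\end{aligned}
\end{equation}

\begin{lemma}\label{l-bound}
Assume $(H_\phi)$ and $(H_\psi)$, and let $(x_0,v_0)$ range over a bounded set. There is $K$ such that, for all $t\ge0$,
\begin{enumerate}
\item[(i)] $\|x(t)\|\le K$;
\item[(ii)] if $k>2\gamma$, then $\|Z(t)\|\le K$ and $\psi(x(t))\le K\rho(t)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\sqrt\psi$ is convex and its zero set is bounded, so $\|x\|^2\le K(1+\psi(x))$. The function
$E=\|\dot x\|^2/(2\beta)+\psi(x)$ therefore satisfies
$$\dot E=-\frac1\beta\Big(\big(\gamma+\tfrac k2\big)\|\dot x\|^2+\langle\nabla\phi(x),\dot x\rangle\Big)
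\le\frac{\|\nabla\phi(x)\|^2}{4\gamma\beta}\le\frac K\beta(1+E).$$
Since $1/\beta$ is integrable, $E$ and $x$ are bounded.

(ii) Let $V=\frac12\|\dot x+\mu x\|^2+\beta\psi(x)$. By (i), by \eqref{euler} with $z=0$, and since $k-2\mu=2\kappa$,
\begin{align*}
\dot V&=\kappa\|\dot x+\mu x\|^2-\langle\nabla\phi(x)+\kappa\mu x,\dot x+\mu x\rangle
-\mu\beta\langle\nabla\psi(x),x\rangle+k\beta\psi(x)\\
&\le2\kappa V+K\sqrt V .
\end{align*}
Hence $V\le K\xi^{-2}$. Both claims follow, because $\sum_j\omega_j^2|Z_j|^2\le2\xi^2V$ and $\psi(x)\le V/\beta$.
\end{proof}

We finally record the motion of a facet near a large time $t_*$. Write $\rho_*=\rho(t_*)$, $\xi_*=\xi(t_*)$, and use the
fast time $s=\sigma(t)-\sigma(t_*)$. For $|t-t_*|\le1$ we have
\begin{equation}\label{fast}
|t-t_*|\asymp\rho_*\xi_*|s|,\qquad
\lambda_i\,dt=\frac{e^{k(t-t_*)/2}}{\xi_*}\Big(\frac{g_i(x)}{\rho_*}\Big)_+ds .
\end{equation}
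If $Z(t)=Z^*+O(\xi_*)$, with $Z^*$ in a bounded set, then
\begin{equation}\label{wall}
g_i(x(t))=\langle a_i,u(t)\rangle-h_i+\rho_*W_i(s)+O\big(\rho_*\xi_*+\rho_*|t-t_*|\big),
\end{equation}
where
$$W_i(s)=\re\sum_{j=1}^m r_{ij}Z^*_j\,e^{\ii\omega_j(\sigma(t_*)+s)} .$$

\section{Convergence of the trajectories for $k\le2\gamma$}\label{sec3}

No genericity is needed in this section. Inequalities such as \eqref{euler} have been used to lower the required damping
in \cite{CEG,ADR}. The last step of the proof is the argument of \cite{JR}.

\begin{theorem}\label{th-conv}
Assume $(H_\phi)$, $(H_\psi)$ and $0<k\le2\gamma$. Then every trajectory of \eqref{sys} converges to a point of $S$.
\end{theorem}

\begin{proof}
For $z\in S$ let $V_z=\frac12\|\dot x+\gamma(x-z)\|^2+\phi(x)-\phi_*+\beta\psi(x)$. Convexity and \eqref{euler} give
\begin{equation}\label{Vz}
\dot V_z=-\gamma\langle\nabla\phi(x)+\beta\nabla\psi(x),x-z\rangle+k\beta\psi(x)\le-\gamma(\phi(x)-\phi_*).
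\end{equation}
Problem \eqref{opt} has Lagrange multipliers, so $\phi-\phi_*\ge-K_1\sqrt\psi$ on $\R^n$ for some $K_1$. It follows that
$\widetilde V=V_z+(1+K_1^2)/2$ satisfies
$$\widetilde V\ge\tfrac12\|\dot x+\gamma(x-z)\|^2+\tfrac12(1+\beta\psi(x))\ge\sqrt{\beta\psi(x)},\qquad
\frac{d}{dt}\widetilde V\le\gamma K_1\beta^{-1/2}\,\widetilde V .$$
Thus $V_z$ and $\beta\psi(x)$ are bounded, and so is $\dot x$ by Lemma \ref{l-bound}(i). The negative part of
$\phi(x)-\phi_*$ is $O(\beta^{-1/2})$, hence integrable. By \eqref{Vz}, $V_z$ has a limit and $\phi(x)-\phi_*$ is
integrable. Being Lipschitz continuous in time, the latter function tends to zero. All cluster points of $x$ therefore
lie in $S$.

Let $z_1,z_2$ be cluster points and $f=\langle x,z_1-z_2\rangle$. Since $V_{z_1}-V_{z_2}$ converges, so does
$\dot f+\gamma f$, and hence so does $f$. Evaluating its limit along the two subsequences gives $z_1=z_2$.
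\end{proof}

\section{Nonconvergent trajectories for $k>2\gamma$}\label{sec4}

In this section $(H_\phi)$, $(H_\psi)$ and $(G)$ hold and $k>2\gamma$. We first study a billiard in $C$ in which the
strength of each rebound can be chosen. We then show that the vibrating facets can carry out these choices.

An \emph{arrival} is a pair $p=(q,v)\in C\times U$ such that $g_i(q)=0$ for exactly one index $i=i(p)$, and
$\langle a_i,v\rangle>0$. The arrivals form a manifold $\mathcal M$. For $\nu>0$, the \emph{flight} of $(p,\nu)$ is the
solution in $U$ of
\begin{equation}\label{flight}
\ddot u+\gamma\dot u+\Pi\nabla\phi(u)=0,\qquad u(0)=q,\qquad\dot u(0)=v-\nu a_i .
\end{equation}
The pair $(p,\nu)$ is \emph{admissible} if $\langle a_i,\dot u(0)\rangle<0$ and there is $\tau=\tau(p,\nu)>0$ such that
all inequalities are strict at $u(t)$ for $0<t<\tau$, and $\Phi(p,\nu):=(u(\tau),\dot u(\tau))$ is an arrival. Both ends
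of such a flight are transversal. Admissibility is therefore an open condition, and $\tau,\Phi$ are continuous, also
under small changes of the coefficients in \eqref{flight}.

The rank computation in the next proof is modelled on the analysis of neutral vectors in billiard theory \cite{SC}.

\begin{lemma}\label{l-loop}
For every $\bar\tau>0$ there is a nonempty compact set $\mathcal A$ of admissible pairs such that $\tau\le\bar\tau$ on
$\mathcal A$ and $\Phi(\mathcal A)\subseteq\inte\mathcal K$, where $\mathcal K$ is the projection of $\mathcal A$ to
$\mathcal M$.
\end{lemma}

\begin{proof}
Replacing $(v,\nu,t)$ by $(Mv,M\nu,t/M)$ turns the equation in \eqref{flight} into
$u''+M^{-1}\gamma u'+M^{-2}\Pi\nabla\phi(u)=0$. The required inclusion is stable under small perturbations, and $M$ may be
as large as we wish. It is thus enough to obtain the inclusion for straight flights, $u''=0$.

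For straight flights, the choice $\nu=2\langle a_i,v\rangle/\|a_i\|^2$ gives the ordinary billiard map $B$ of the
polytope $C$. By $(G_3)$, almost every boundary point has exactly one active constraint. The iterates of $B$ are defined
almost everywhere, and $B$ preserves the speed and the measure $\|a_i\|^{-1}\langle a_i,v\rangle\,dq\,dv$
\cite[Chapter 6]{CFS}. This measure is finite on $\{\|v\|\le1\}$. By Poincar\'e's theorem we can choose a recurrent point
$p_0$ whose velocity lies in none of the proper subspaces of $U$ spanned by some of the $a_i$.

Let $p_j=B^jp_0$, let $0=t_0<t_1<\cdots$ be the collision times, and put $\hat a_j=a_{i(p_j)}$. Recurrence implies
$t_j\to+\infty$. The vectors $\hat a_j$ span $U$: otherwise the component of the velocity orthogonal to their span would
be a nonzero constant, although $C$ is bounded. Fix $J$ such that $\hat a_0,\dots,\hat a_J$ span $U$. Let $R_j$ be the
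reflection of $U$ in $\hat a_j^\perp$, and put $O_j=R_0R_1\cdots R_j$ and $n_j=O_j\hat a_j$. Since $n_j+\hat a_j$ is a
combination of $\hat a_0,\dots,\hat a_{j-1}$, the vectors $n_0,\dots,n_J$ span $U$ as well.

We claim that the vectors $(n_j,t_jn_j)$, $j\ge0$, span $U\times U$. Suppose that $\langle n_j,w_0+t_jw_1\rangle=0$ for
all $j$. Along a sequence of indices $N$ with $p_N\to p_0$, we eventually have $n_{N+j}=O_{N-1}n_j$ and
$t_{N+j}-t_N\le K$ for $0\le j\le J$. Hence $\|w_0+t_Nw_1\|\le K\|w_1\|$ along this sequence. This forces $w_1=0$ and
then $w_0=0$, proving the claim.

Choose $N$ such that the vectors with $j<N$ already span. Add $\varepsilon_j$ to the elastic value of $\nu$ at the $j$-th
collision. An elastic collision with a hyperplane reflects the variations of both position and velocity. At a fixed time
$t\in(t_{N-1},t_N)$, the derivative of $(u,\dot u)$ with respect to $\varepsilon_j$ at zero is therefore
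$$-\big((t-t_j)O_{N-1}^{-1}n_j,\ O_{N-1}^{-1}n_j\big).$$
These vectors span $U\times U$. Consequently the map from $(\varepsilon_0,\dots,\varepsilon_{N-1})$ to the $N$-th arrival
is a submersion at zero. By the implicit function theorem, every point of an open neighborhood of $p_0$ can be steered
exactly to $p_N$ in $N$ admissible steps. By recurrence, some iterate of $B$ maps a compact neighborhood $\mathcal K_0$ of
$p_N$ into that neighborhood. So there is $N'\geq1$ such that every point of $\mathcal K_0$ can be steered to
$p_N\in\inte\mathcal K_0$ in $N'$ steps.

Let $\mathcal O_j$ be the open set of arrivals that can be steered into $\inte\mathcal K_0$ in $j$ steps. Starting from
$\mathcal K_0\subseteq\mathcal O_{N'}$, compactness gives compact sets $\mathcal K_j\subseteq\mathcal O_{N'-j}$,
$1\le j<N'$, such that each point of $\mathcal K_{j-1}$ can be sent into $\inte\mathcal K_j$ in one step. Let
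$\mathcal K$ be the union of $\mathcal K_0,\dots,\mathcal K_{N'-1}$. Each $p\in\mathcal K$ is sent into $\inte\mathcal K$
by some $\nu_p$, and the same $\nu_p$ works on a compact neighborhood $\mathcal N_p$ of $p$ in $\mathcal K$. A suitable
finite union of the sets $\mathcal N_p\times\{\nu_p\}$ is the required $\mathcal A$.
\end{proof}

Fix a small $\bar\tau\le1/2$, to be specified after \eqref{twist0}, and a corresponding set $\mathcal A$. By compactness
there are $\tau_1,c_0>0$ with the following properties. If $u$ is the flight of a pair in $\mathcal A$, going from the
facet $i$ to the facet $l$ in time $\tau$, then $\tau\ge3\tau_1$ and
\begin{equation}\label{margin}
\begin{gathered}
\langle a_i,\dot u\rangle\le-2c_0\ \text{ on }[0,\tau_1],\qquad
\langle a_l,\dot u\rangle\ge2c_0\ \text{ on }[\tau-\tau_1,\tau+\tau_1],\\
g_{i'}(u(t))\le-2c_0\ \text{ on }[0,\tau+\tau_1],\ \text{ unless }(i'=i,\ t<\tau_1)\text{ or }(i'=l,\ t>\tau-\tau_1).
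\end{gathered}
\end{equation}

We write $X=(u,\dot u,Z)$. The \emph{free continuation} of a solution from a time $t_0$ is the solution $\bar X$ of
\eqref{uZ}, with all $\lambda_i$ deleted, which has the same value at $t_0$. The two agree for as long as the free
continuation satisfies all the inequalities. The vector field of the free system is Lipschitz continuous in $X$, uniformly
for $t\ge0$. On bounded sets it differs by $O(\xi)$ from that of \eqref{flight} supplemented with $\dot Z=0$.

Let $\varepsilon>0$. A \emph{beam at time $t_0$} is a family $(X^\theta)_{|\theta|\le\varepsilon}$ of solutions of
\eqref{uZ} such that, for some $(p,\nu_0)\in\mathcal A$ with $p=(q,v)$ and $i=i(p)$,
\begin{itemize}
\item[$(B_1)$] $\|(u^0,\dot u^0)(t_0)-(q,v-\nu_0a_i)\|\le\varepsilon$;
\item[$(B_2)$] $\|X^\theta(t_0)-X^{\theta'}(t_0)+(\theta-\theta')(0,a_i,0)\|\le\varepsilon|\theta-\theta'|$ for all
$\theta,\theta'$;
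\item[$(B_3)$] the free continuations from $t_0$ satisfy $g_i(\bar x^\theta(t))\le0$ on $[t_0,t_0+\tau_1]$.
\end{itemize}
The following lemma says that a beam reproduces itself after one rebound. The large expansion at a rebound plays the same
role as in the anti-integrable limit of \cite{AA}.

\begin{lemma}\label{l-beam}
Let $\bar\tau$, and then $\varepsilon$, be small enough. There are $T,K,c>0$ with the following property. Consider a beam
at a time $t_0\ge T$ such that $\frac12\le|Z^0_j(t_0)|\le\frac32$ for all $j$. Then its restriction to some compact
subinterval is, after a homeomorphic change of parameter, a beam at a time $t_1\in[t_0+2\tau_1,t_0+1]$. Every member of
the new beam satisfies
\begin{equation}\label{beam-out}
\begin{gathered}
\|Z(t_1)-Z^0(t_0)\|\le K\xi(t_0),\\
\|x(t_0+\tau_1)-x(t_0)\|\ge c,\qquad\max_{i'}g_{i'}(x(t_0+\tau_1))\le-c_0 .
\end{gathered}
\end{equation}
\end{lemma}

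\begin{proof}
All estimates are uniform over the beams in question, and $o(1)$ refers to $t_0\to+\infty$. The symbol $\delta$ denotes
the difference between two members of the beam.

\emph{Step 1: the flight.} Let $\tau=\tau(p,\nu_0)$, and let $l$ be the facet at which this flight ends. By Gronwall's
inequality, $(\bar u^\theta,\dot{\bar u}^\theta)(t_0+\cdot)$ stays within $K\varepsilon+o(1)$ of the position and
velocity of the flight on $[0,\tau+\tau_1]$, with $K$ independent of $\varepsilon$. Moreover
$\bar x^\theta=\bar u^\theta+O(\rho)$. For small $\varepsilon$ the free continuations thus satisfy \eqref{margin}, with
$c_0$ in place of $2c_0$ and with the $g_{i'}$ evaluated at $\bar x^\theta$. The curve $\bar u^0$ crosses the facet $l$ at
a time $t'$ with $|t'-t_0-\tau|\le\tau_1/2$. Since $\Phi(\mathcal A)\subseteq\inte\mathcal K$, its state $p'=(q',v')$ at
that time belongs to $\mathcal K$. Choose $\nu'$ with $(p',\nu')\in\mathcal A$ and put
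$$Z^*=\bar Z^0(t')=Z^0(t_0)+O(\xi(t_0)).$$

On $[t_0,t_0+1]$ we have $\|\delta\bar X\|+\|\delta\ddot{\bar u}\|\le K_0|\delta\theta|$, where $K_0$ depends only on the
data of \eqref{sys}. By $(B_2)$,
\begin{equation}\label{twist0}
\|\delta\bar u(t)+(t-t_0)\,\delta\theta\,a_i\|\le\big(2\varepsilon+K_0(t-t_0)^2\big)|\delta\theta| .
\end{equation}
We take $\bar\tau$ so small that $4K_0\bar\tau\|a_l\|\le|\langle a_i,a_l\rangle|$ for all $i,l$, which is possible by
$(G_2)$, and then take $\varepsilon$ small compared with $\tau_1$. Since
$\delta g_l(\bar x)=\langle a_l,\delta\bar u\rangle+O(\rho|\delta\theta|)$, we obtain, with one fixed sign,
\begin{equation}\label{twist}
\pm\frac{\delta g_l(\bar x(t))}{\delta\theta}\ge c\qquad\text{for }|t-t_0-\tau|\le\tau_1 .
\end{equation}

\emph{Step 2: an isolated peak.} Let $\eta=\xi(t')^{1/m}$. By Lemma \ref{l-fill}, within fast time $1/\xi(t')$ of $t'$
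there is a moment at which all the numbers $r_{lj}Z_j^*e^{\ii\omega_j\sigma}$ have arguments of modulus at most $\eta$.
Their moduli are $\asymp1$. At that moment the sum of their real parts, as a function of $\sigma$, has first derivative
$O(\eta)$, and its second derivative is at most $-c$ nearby. We move by $O(\eta)$ in $\sigma$ to a local maximum and call
the resulting time $t_*$. Then $t_*=t'+O(\rho_*)$, and the function $W=W_l$ in \eqref{wall} satisfies
$$W(s)=\sum_j|r_{lj}Z_j^*|\cos(\vartheta_j+\omega_js),\quad\vartheta_j=O(\eta),\quad W'(0)=0,\quad Q:=-W''(0)\asymp1 .$$
Hence, for a fixed small $s_0>0$,
\begin{equation}\label{near}
W(s)-W(0)=-\tfrac12Qs^2+O(|s|^3)\le-\tfrac14Qs^2\qquad(|s|\le s_0).
\end{equation}
For all $s$ we also have $W(s)-W(0)\le-c\tor{s\omega}^2+K\xi_*^{2/m}$. Fix an exponent
$\varsigma\in(\frac2{m+1},\frac2m)$. The second inequality in $(G_1)$ extends to $|s|\ge s_0$ by continuity, and
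minimizing over $s$ gives
\begin{equation}\label{far}
\tor{s\omega}^2+\xi_*|s|\ge c\,\xi_*^{\varsigma}\qquad(|s|\ge s_0).
\end{equation}
The right-hand side dominates $\xi_*^{2/m}$. As $m\ge3$, it also dominates $\xi_*^{2/3}$.

\emph{Step 3: aiming at the peak.} Fix $0<D_-<D_+$ such that, for all possible values of $Q$, the image of $[D_-,D_+]$
under $D\mapsto\frac{4\sqrt2}3D^{3/2}Q^{-1/2}$ contains $[\nu_{\min}/2,2\nu_{\max}]$. Here $\nu_{\min}$ and $\nu_{\max}$
are the extreme values of $\nu$ on $\mathcal A$, and we assume $\varepsilon<\nu_{\min}/4$. We have
$g_l(\bar x^0(t_*))=O(\rho_*)$. By \eqref{twist} there is an interval $\Theta\subseteq[-K\rho_*,K\rho_*]$ on which
$$D(\theta)=\frac{g_l(\bar x^\theta(t_*))}{\rho_*\xi_*^{2/3}}$$
runs through $[D_-,D_+]$. From now on $\theta\in\Theta$, so that $\bar X^\theta(t_*)=(q',v',Z^*)+O(\rho_*)$.

By \eqref{wall}, for any curve $(u,Z)$ with $Z=Z^*+O(\xi_*)$ and for $|t-t_*|\le1$,
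\begin{equation}\label{profile}
\frac{g_l(x(t))}{\rho_*}=D(\theta)\xi_*^{2/3}+W(s)-W(0)+\frac{\langle a_l,u(t)-\bar u^\theta(t_*)\rangle}{\rho_*}
+O(\xi_*+|t-t_*|).
\end{equation}
Choose a constant $s_1$ with $Qs_1^2\ge8D_+$ for all possible $Q$. Let $[t_-,t_1]$ be the time interval corresponding to
$|s|\le s_1\xi_*^{1/3}$. Combining \eqref{profile} with \eqref{fast}, \eqref{near} and \eqref{far}, we obtain for large
$t_0$:
\begin{equation}\label{clear}
t\notin(t_-,t_1),\quad\langle a_l,u(t)-\bar u^\theta(t_*)\rangle\le-c_0|t-t_*|+O(\rho_*\xi_*)
\quad\Longrightarrow\quad g_l(x(t))<0 .
\end{equation}
Indeed, the right-hand side of \eqref{profile} is then at most
$D_+\xi_*^{2/3}+W(s)-W(0)-c\xi_*|s|+K\xi_*$. This is negative by \eqref{near} when $|s|\le s_0$, and by \eqref{far}
otherwise.

We apply \eqref{clear} to $\bar X^\theta$ on $[t_0+\tau-\tau_1,t_-]$. Together with $(B_3)$ and Step 1, this shows that
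$\bar x^\theta$ satisfies all the inequalities on $[t_0,t_-]$. Hence $X^\theta=\bar X^\theta$ on this interval. In
particular, the second line of \eqref{beam-out} follows from \eqref{margin}.

\emph{Step 4: the rebound.} The length $\Delta=t_1-t_-$ satisfies
$$\Delta\asymp\rho_*\xi_*^{4/3},\qquad\beta(t_*)\Delta^2\asymp\xi_*^{2/3},\qquad\beta(t_*)\Delta\to+\infty .$$
On $[t_-,t_1]$, \eqref{near} and \eqref{profile} give $g_l(\bar x^\theta)/\rho_*=D\xi_*^{2/3}-\frac12Qs^2+O(\xi_*)$. The
error $f=x^\theta-\bar x^\theta$ has zero Cauchy data at $t_-$ and satisfies
$\|\ddot f+\gamma\dot f\|\le K\beta(\|f\|+\rho_*\xi_*^{2/3})$. Integrating twice, we get $\|f\|\le K\rho_*\xi_*^{4/3}$.
Thus only the constraint $l$ is violated on this interval, and
\begin{equation}\label{parab}
g_l(x^\theta(t))/\rho_*=D(\theta)\xi_*^{2/3}-\tfrac12Qs^2+O(\xi_*).
\end{equation}
By \eqref{fast}, the impulse of the rebound is
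\begin{equation}\label{impulse}
\nu(\theta):=\int_{t_-}^{t_1}\lambda_l\,dt=\frac{4\sqrt2}3\,D(\theta)^{3/2}Q^{-1/2}+o(1).
\end{equation}
Integration of \eqref{uZ} over $[t_-,t_1]$ shows that $\dot u$ is bounded there and that
\begin{equation}\label{after}
X^\theta(t_1)=(q',\,v'-\nu(\theta)a_l,\,Z^*)+O(\xi_*).
\end{equation}
This gives the first line of \eqref{beam-out}.

Next we compare two members. The function $\delta f$ has zero Cauchy data at $t_-$. By the Lipschitz continuity of the
gradients,
$$\|\delta\ddot f+\gamma\delta\dot f\|\le K\beta(\|\delta x\|+\|\delta\bar x\|)\le K\beta(\|\delta f\|+|\delta\theta|).$$
Hence $\|\delta f\|\le K\xi_*^{2/3}|\delta\theta|$, and \eqref{twist} holds on $[t_-,t_1]$ for the true solutions too.
It follows that $\delta\lambda_l$ does not change sign. By \eqref{parab}, both members violate the constraint $l$ on a
common fixed fraction of the interval. Therefore
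$$\int_{t_-}^{t_1}|\delta\lambda_l|\,dt=|\delta\nu|\ge c\,\beta(t_*)\Delta\,|\delta\theta| .$$
In particular the continuous function $\nu$ is injective, and $\delta X(t_-)=O(|\delta\theta|)=o(|\delta\nu|)$.
Subtracting the equations \eqref{uZ} for the two members and integrating, we arrive at
\begin{equation}\label{cone}
\delta X(t_1)=-\delta\nu\,(0,a_l,0)+o(|\delta\nu|).
\end{equation}

\emph{Step 5: the new beam.} By \eqref{impulse}, the range of $\nu$ contains $[\nu'-\varepsilon,\nu'+\varepsilon]$. We
keep the corresponding subinterval of $\Theta$ and use $\nu-\nu'$ as the new parameter. For the pair $(p',\nu')$,
conditions $(B_1)$ and $(B_2)$ follow from \eqref{after} and \eqref{cone}. As in Step 1, the free continuations from
$t_1$ satisfy $\langle a_l,\dot u\rangle\le-c_0$ and $Z=Z^*+O(\xi_*)$ on $[t_1,t_1+\tau_1]$. Moreover
$u^\theta(t_1)-\bar u^\theta(t_*)=O(\Delta)$ and $\Delta=O(\rho_*\xi_*)$. So \eqref{clear} applies to them and yields
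$(B_3)$.
\end{proof}

We come to the first main result.

\begin{theorem}\label{th-sharp}
Assume $(H_\phi)$, $(H_\psi)$ and $(G)$. All trajectories of \eqref{sys} converge if and only if $k\le2\gamma$. For every
$k>2\gamma$ there is a bounded nonconvergent trajectory which has a cluster point in the relative interior of $C$.
\end{theorem}

\begin{proof}
In view of Theorem \ref{th-conv}, let $k>2\gamma$. Choose $((q,v),\nu_0)\in\mathcal A$, with facet $i$, and a large time
$t_0$. Prescribe
$$u^\theta(t_0)=q-\sqrt{\rho(t_0)}\,a_i,\qquad\dot u^\theta(t_0)=v-(\nu_0+\theta)a_i,\qquad Z^\theta(t_0)=(1,\dots,1).$$
Conditions $(B_1)$ and $(B_2)$ are clear. On $[t_0,t_0+\tau_1]$ the function $\langle a_i,\bar u^\theta\rangle$
decreases, so $g_i(\bar x^\theta)\le-\sqrt{\rho(t_0)}\|a_i\|^2+K\rho(t_0)<0$. Thus we have a beam.

Apply Lemma \ref{l-beam} repeatedly. The successive times $t_N$ are at least $2\tau_1$ apart. The total change of $Z$
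along the central members is at most $K\sum_N\xi(t_N)\le K\xi(t_0)/(1-e^{-2\kappa\tau_1})$, which is less than $1/2$ if
$t_0$ is large. The hypothesis of the lemma therefore holds at every stage. We obtain nested nonempty compact intervals of
the original parameter. A point of their intersection gives a solution which belongs to all the beams, and we continue it
backward to $t=0$.

This trajectory is bounded and all its cluster points lie in $C$, by Lemma \ref{l-bound}. By \eqref{beam-out} it does not
converge, and the cluster points of $(x(t_N+\tau_1))_N$ satisfy all the inequalities strictly.
\end{proof}

\section{Nonconvergence for almost all initial data}\label{sec5}

The trajectory just constructed is aimed with great precision, so that its rebounds have bounded strength. We now show
that such gentle contacts are rare. A trajectory which settles against a facet needs them, since the facet has to balance
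the gradient of the objective. The relevant hypothesis is that the inequalities affect the optimal value:
\begin{itemize}
\item[$(H_*)$] $\inf\{\phi(x):Ax=b\}<\phi_*$.
\end{itemize}
By convexity, $(H_*)$ is equivalent to $\Pi\nabla\phi(z)\ne0$ for all $z\in C$. It holds for every linear objective which
is not constant on $C$.

\begin{lemma}\label{l-meas}
Assume $(H_\phi)$, $(H_\psi)$, $(G)$, $(H_*)$ and $k>2\gamma$. There is $\delta_0>0$ with the following property. Let
$\mathcal B\subseteq\R^{2n}$ be a closed ball, and let $\Sigma_T$ be the set of initial data in $\mathcal B$ for which
$\diam x([T,T+1])\le\delta_0$. For every $\varepsilon>0$ there is $K$ such that, for all large $T$, the Lebesgue measure
of $\Sigma_T$ satisfies
$$|\Sigma_T|\le K\,e^{(n-m)\gamma T}\,\xi(T)^{\frac{m-1}{m+1+\varepsilon}-\frac13}.$$
\end{lemma}

\begin{proof}
Put $I_N=[T+N/8,\,T+1-N/8]$ for $N=0,1,2,3$. The functions $\rho,\xi,\beta$ vary by bounded factors on $I_0$. In the
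estimates below we write $\rho,\xi,\beta$ for their values at $T$. Consider a trajectory with initial data in $\Sigma_T$.

\emph{Step 1: the total impulse.} By Lemma \ref{l-bound}, for large $T$ there is $z\in C$ with
$\|x(t)-z\|\le2\delta_0$ on $I_0$. Test the first equation of \eqref{uZ} against a smooth function $\chi\ge0$ supported
in the interior of $I_0$:
\begin{equation}\label{test}
\begin{aligned}
\sum_i\Big(\int\chi\lambda_i\,dt\Big)a_i&=-\int\chi\,\Pi\nabla\phi(x)\,dt-\int(\ddot\chi-\gamma\dot\chi)(u-z)\,dt\\
&=-\Big(\int\chi\,dt\Big)\Pi\nabla\phi(z)+O(\delta_0\|\chi\|_{C^2}).
\end{aligned}
\end{equation}
The constant in the last term does not depend on $\mathcal B$. If $\lambda_i$ is not identically zero on $I_0$, then
$\langle a_i,z\rangle\ge h_i-2\delta_0\|r_i\|\ge h_i/2>0$, provided $\delta_0$ is small. Take $\chi=1$ on $I_1$ and form
the inner product of \eqref{test} with $z$. This gives the first of the estimates
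\begin{equation}\label{total}
\int_{I_1}\sum_i\lambda_i\,dt\le K,\qquad\int_{I_3}\sum_i\lambda_i\,dt\ge c .
\end{equation}
For the second, take a translate of a fixed nonzero $\chi$ supported in $I_3$, and use $\min_C\|\Pi\nabla\phi\|>0$. Both
arguments work for a $\delta_0$ which depends only on the data of \eqref{sys}.

By \eqref{uZ} and \eqref{total}, the variation of $\dot u+\gamma u$ on $I_1$ is at most $K$. Since $u$ is bounded, so is
the mean of $\dot u+\gamma u$, and we get $\|\dot u\|\le K$ on $I_1$. Likewise the variation of $Z$ on $I_1$ is at most
$K\xi$.

\emph{Step 2: contacts are shallow and nearly tangential.} Let $t_*\in I_2$, fix $i$, and put
$\Gamma(s)=g_i(x(t))/\rho_*$, where $s=\sigma(t)-\sigma(t_*)$. If $|s|\le1/\xi$, then $|t-t_*|\le K\rho$ and $t\in I_1$.
Formula \eqref{wall} with $Z^*=Z(t_*)$ gives
\begin{equation}\label{Gamma}
\Gamma(s)=\Gamma(0)+W(s)-W(0)+O\big(\xi(1+|s|)\big),\qquad W(s)=\re\sum_jr_{ij}\zeta_j(t_*)e^{\ii\omega_js}.
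\end{equation}
By \eqref{fast} and \eqref{total}, $\int_{-1}^1\Gamma_+\,ds\le K\xi$. As $W''$ is bounded by Lemma \ref{l-bound}, it
follows that
$$\int_{-1}^1\big(\Gamma(0)+W'(0)s-Ks^2\big)_+\,ds\le K\xi .$$
Suppose that $\Gamma(0)\ge0$. Integrating over the half of $[-1,1]$ on which $W'(0)s\ge0$, we obtain
$\Gamma(0)^{3/2}\le K\xi$ and $|W'(0)|^3\le K\xi$. Thus, at every time in $I_2$ at which $g_i(x)\ge0$,
\begin{equation}\label{shallow}
0\le g_i(x)\le K\rho\,\xi^{2/3},\qquad\Big|\sum_jr_{ij}\omega_j\im\zeta_j\Big|\le K\xi^{1/3}.
\end{equation}

\emph{Step 3: contacts occur only at the highest peaks.} Let now $t_*\in I_3$ and $g_i(x(t_*))\ge0$. Put
$$\eta=\xi^{1/(m+1+\varepsilon)},\qquad L=\eta^{-(m-1)-\varepsilon},\qquad\text{so that}\qquad
\xi L=\eta^2\ge\xi^{2/3}.$$
The times with $|s|\le L$ lie in $I_2$, so $\Gamma(s)\le K\xi^{2/3}$ there by \eqref{shallow}. Since $\Gamma(0)\ge0$,
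\eqref{Gamma} yields $W(s)\le W(0)+K\eta^2$ for $|s|\le L$. By Lemma \ref{l-fill}, for one such $s$ all the phases in $W$
are within $\eta$ of zero modulo $2\pi$. For this $s$ we have $W(s)\ge\sum_j|r_{ij}\zeta_j(t_*)|-K\eta^2$. Hence, at the
time $t_*$,
$$\sum_j\big(|r_{ij}\zeta_j|-\re(r_{ij}\zeta_j)\big)\le K\eta^2 .$$
Every complex number $w$ satisfies $(\im w)^2\le2|w|(|w|-\re w)$. Since $\zeta$ is bounded and $r_{ij}\ne0$, we conclude
that
\begin{equation}\label{aligned}
|\im\zeta_j|\le K\eta\qquad(j=1,\dots,m).
\end{equation}

\emph{Step 4: comparison of volumes.} For $t\in I_3$, let $\mathcal E_i(t)$ be the set of states $(x,\dot x)$ whose
coordinates at time $t$ satisfy $\|u\|,\|\dot u\|,\|\zeta\|\le K$, \eqref{shallow} and \eqref{aligned}. We have shown that
a trajectory starting in $\Sigma_T$ lies in $\mathcal E_i(t)$ whenever $\lambda_i(t)>0$, and that then
$\lambda_i(t)\le K\beta\rho\,\xi^{2/3}$.

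In $\mathcal E_i(t)$ the variable $\zeta$ ranges over a set of measure at most $K\xi^{1/3}\eta^{m-1}$. For fixed $\zeta$,
the first condition in \eqref{shallow} confines $u$ to a slab of width $K\rho\,\xi^{2/3}$, because $a_i\ne0$. By
\eqref{zeta}, the passage from $\zeta_j$ to $(y_j,\dot y_j)$ multiplies area by
$\omega_j\rho(t)/\xi(t)=\omega_je^{-\gamma t}$. Therefore
$$|\mathcal E_i(t)|\le Ke^{-m\gamma T}\rho\,\xi\,\eta^{m-1}.$$
Integrate the second inequality of \eqref{total} over the closed set $\Sigma_T$. By Tonelli's theorem and
\eqref{liouville},
$$c\,|\Sigma_T|\le K\beta\rho\,\xi^{2/3}\sum_i\int_{I_3}e^{n\gamma t}|\mathcal E_i(t)|\,dt
\le Ke^{(n-m)\gamma T}\beta\rho^2\xi^{5/3}\eta^{m-1}.$$
Since $\beta\rho^2=\xi^{-2}$, this is the asserted bound.
\end{proof}

We finish by combining the volume estimate with the Borel--Cantelli lemma, a familiar device for nonautonomous systems
with a growing parameter; see for instance \cite{Bl}.

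\begin{theorem}\label{th-ae}
Assume $(H_\phi)$, $(H_\psi)$, $(G)$, $(H_*)$ and
\begin{equation}\label{k0}
k>\Lambda\gamma,\qquad\Lambda:=2+\frac{6(m+1)}{m-2}\,(n-m).
\end{equation}
Then there is $\delta_0>0$ such that, for almost every $(x_0,v_0)\in\R^{2n}$, the trajectory of \eqref{sys} satisfies
$$\liminf_{t\to+\infty}\ \diam x([t,t+2])\ge\delta_0 .$$
In particular, almost every trajectory fails to converge.
\end{theorem}

\begin{proof}
Condition \eqref{k0} is equivalent to $\kappa\big(\frac{m-1}{m+1}-\frac13\big)>(n-m)\gamma$. For small $\varepsilon$ the
bound in Lemma \ref{l-meas} therefore decays exponentially in $T$. Almost every point of $\mathcal B$ belongs to
$\Sigma_T$ for only finitely many integers $T$. Every interval $[t,t+2]$ contains an interval $[T,T+1]$ with integer $T$.
Since $\delta_0$ does not depend on $\mathcal B$, it remains to exhaust $\R^{2n}$ by countably many balls.
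\end{proof}

\begin{remark}
In Theorems \ref{th-sharp} and \ref{th-ae} the trajectories are bounded and become feasible at an exponential rate, by
Lemma \ref{l-bound}. If \eqref{opt} has a unique solution, every nonconvergent trajectory thus has a feasible cluster
point which is not optimal, and $\limsup_{t\to+\infty}\phi(x(t))>\phi_*$. So the convergence of the objective values to
the optimal value is lost as well, even for strongly convex $\phi$.
\end{remark}

The results translate directly to vanishing damping.

\begin{corollary}
Assume $(H_\phi)$, $(H_\psi)$ and $(G)$, and let $\alpha>1$. Consider the differential equation in \eqref{avd} on
$[1,+\infty)$, with arbitrary initial position and velocity.
\begin{enumerate}
\item[(i)] All solutions converge if and only if $\alpha\ge2$. This holds in particular for $\phi=0$.
\item[(ii)] If $(H_*)$ holds and $\alpha<1+2/\Lambda$, almost every solution fails to converge.
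\end{enumerate}
\end{corollary}

\begin{proof}
The function $x(t)=w(e^t)$ solves \eqref{sys} with $\gamma=\alpha-1$, $k=2$ and the same initial data. Apply Theorems
\ref{th-sharp} and \ref{th-ae}.
\end{proof}

\begin{remark}
The threshold in Theorem \ref{th-sharp} is exact, but we do not claim that the constant $\Lambda$ is. The proof of Lemma
\ref{l-meas} uses only one contact at a time to overcome the contraction of volume in the $n-m$ directions of $U$.
Whether Theorem \ref{th-ae} holds for every $k>2\gamma$ is left open, as are the cases $m=1$ and $m=2$. Unlike the
examples of \cite{M1,M2}, our nonconvergent trajectories are not required to start at rest.
\end{remark}

\end{document}
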